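\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ep}{\varepsilon}
\newcommand{\SC}{S_{\mathbb C}}
\newcommand{\TT}{\mathbb T}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}
\title{Constant Envelope Signaling in Anisotropic MIMO Channels: The Optimal Input Is Singular at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input of an $n\times n$ Gaussian MIMO channel is required to have a constant norm $R$. If the singular values of the channel are all equal, the uniform distribution on the sphere achieves the capacity. It is shown that for every other invertible channel matrix, in every dimension $n\ge2$ and for all sufficiently large $R$, the capacity-achieving distribution is singular. The direction of the input is confined to a real-analytic subset of the unit sphere whose $(n-2)$-dimensional measure is $O(R^2)$. This follows from a two-sided estimate: the marginal entropy density varies over the sphere by $e^{-\Theta(R^2)}$. Under the same assumptions, the largest spherical cap avoided by the input has angular radius $\Theta(R^{-2})$, and the support consists of $\Theta(R^2)$ points for a real $2\times2$ channel and of $\Theta(R^2)$ tori for a complex one. The constants and the threshold on $R$ depend on the channel.
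\end{abstract}

\section{Introduction}
Smith \cite{Smith} proved that the amplitude-constrained scalar Gaussian channel has a capacity-achieving input with finitely many mass points. Their number was bounded by the square of the amplitude in \cite{DYPS}. The exponent $4/3$ predicted in \cite{AM} was recently established in \cite{Li,Fan}; see also \cite{FBD}. For vector channels with identity matrix, the optimal input under a peak power constraint lies on finitely many spheres \cite{Shamai,RC1}. Under a constant envelope constraint it is uniform on the sphere (see \cite{Wyner} for $n=2$).

Much less is known for other channel matrices. For a compact constraint set, the support of the optimal input is nowhere dense and has Lebesgue measure zero in $\mathbb R^n$ \cite{CHK,DGPS,EMM}. This gives no information on constant envelope signaling, since the whole sphere already has these properties. Rassouli and Clerckx \cite{RC2} studied that problem and stated that, for a real $2\times2$ channel with unequal singular values, the optimal input has finitely many mass points. Dytso, Barletta and Kramer \cite{DBK} stated the analogous result for a small peak power constraint, and named the extension to any number of antennas as a goal. Neither paper bounds the number of points.

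Both arguments rest on a linear bound for the growth, at complex arguments, of a Gaussian average of a log-likelihood ratio. Such a bound does not hold for arbitrary inputs. For a standard normal $W$, the analytic continuation of $x\mapsto\mathbb E\ln\cosh(x+W)$ has size $e^{s^2/2-O(s)}$ at $x=is$. The cause is the complex zeros of the output density, and these zeros are the main difficulty here. The two results just mentioned are not used.

This paper determines, at high SNR and for every invertible channel in every dimension, whether the optimal constant envelope input fills the sphere. It does so only if all singular values are equal. Otherwise it lies on an analytic set of codimension at least one and of measure $O(R^2)$. For a real $2\times2$ channel with any fixed condition number larger than one, the number of mass points is of exact order $R^2$ as $R\to\infty$. The received signal moves on a curve of length of order $R$, so the exponent $4/3$ of the scalar channel is replaced by $2$.

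The proof is by contradiction. The marginal entropy density can be made constant up to an error $e^{-cR^2}$, so no finite order of a high-SNR expansion decides the question. Suppose that it is constant to a much higher accuracy. We select a dominant high-frequency wave packet of the input, as the maximal term is selected in the Wiman--Valiron method \cite{Hayman}. The logarithm in the entropy produces all powers of this packet, and at a suitable complex point one power cannot be cancelled by the others. This forces the output density to be free of zeros in a large complex region, where a saddle-point evaluation gives the contradiction. The tools for complex phases come from analytic microlocal analysis \cite{Sj}.

Section \ref{sm} describes the model, and Section \ref{th} states the theorem, which is proved in Section \ref{pf}. Section \ref{as} derives the order of the gaps in the support and of the number of mass points. Section \ref{co} concludes.

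\section{System model}\label{sm}
Consider the memoryless channel
\begin{equation}
\mathbf Y=\mathbf H\mathbf X+\mathbf W,\qquad \mathbf W\sim N(\mathbf 0,\mathbf I_n),\qquad \|\mathbf X\|=R\ \text{ a.s.},
\end{equation}
where $\mathbf H$ is a fixed invertible real $n\times n$ matrix and $\mathbf W$ is independent of $\mathbf X$. By the singular value decomposition, $\mathbf H$ may be taken diagonal. Put
\[
\ep=R^{-2},\quad A=\mathbf H^T\mathbf H,\quad B=A^{-1}=\operatorname{diag}(b_1,\dots,b_n),\quad b_1\le\dots\le b_n,\quad Q(y)=\tfrac12\,y\cdot By .
\]
The dot product is bilinear, also on $\mathbb C^n$, and $y^2=y\cdot y$. The direction $x=\mathbf X/R$ lies on the unit sphere $S$. Given $x$, the equivalent output $y=\mathbf H^T\mathbf Y/R$ has density $c_\ep e^{-Q(y-Ax)/\ep}$, where $c_\ep$ is the normalizing constant. A distribution $\mu$ on $S$ induces the output density
\begin{equation}\label{g}
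f=c_\ep e^{-Q/\ep}g,\qquad g(y)=\int_S e^{(y\cdot x-x\cdot Ax/2)/\ep}\,d\mu(x),\qquad (\ep^2\Delta-1)g=0 .
\end{equation}
Its marginal entropy density is $\tilde h(x;\mu)=-c_\ep\int e^{-Q(y-Ax)/\ep}\ln f(y)\,dy$, and $h(f)=\int\tilde h(x;\mu)\,d\mu(x)$.

The capacity is achieved by the maximizer $\mu^*$ of $h(f)$. It is unique, because $h$ is strictly concave and $\mu\mapsto f$ is injective. Hence it is invariant under all orthogonal matrices that commute with $A$. From now on, $f$ and $g$ belong to $\mu^*$. Define
\begin{equation}\label{D}
V=\ln f+h(f),\qquad D(z)=h(f)-\tilde h(z;\mu^*)=c_\ep\int_{\mathbb R^n}e^{-Q(y-Az)/\ep}V(y)\,dy .
\end{equation}
The optimality conditions \cite{Smith,CHK} state that $D\ge0$ on $S$ and $D=0$ on the support of $\mu^*$. The function $V$ and each of its derivatives are bounded by a power of $1/\ep$ times $1+|y|^2$. Therefore $D$ is entire, and $|D|\le e^{C/\ep}$ on each compact subset of $\mathbb C^n$.

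\section{Main results}\label{th}
If all singular values are equal, then $\mu^*$ is uniform and $D\equiv0$ on $S$.

\textbf{Theorem.} Let $n\ge2$, and let $\mathbf H$ be invertible with singular values not all equal. There are $R_0,c,C>0$, depending only on $\mathbf H$, such that for all $R\ge R_0$,
\begin{equation}\label{main}
e^{-CR^2}\le\max_{x\in S}D(x)\le e^{-cR^2}.
\end{equation}
Further, for $R\ge R_0$ the support of $\mu^*$ lies in the proper real-analytic subset $\{D=0\}$ of $S$, whose $(n-2)$-dimensional Hausdorff measure is at most $CR^2$. In particular, $\mu^*$ is singular with respect to the surface measure, and its support is nowhere dense in $S$.

\section{Proof of the theorem}\label{pf}
Propositions 1 and 2 give the upper bound in (\ref{main}) and describe the slowly varying part of $\mu^*$. Propositions 3 to 8 lead to the lower bound. The statement about the support is deduced last.

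The limit $\ep\to0$ is always taken with all other parameters fixed, and estimates are uniform for $y$ in compact sets. Prefactors that are polynomial in $1/\ep$ may depend on those parameters. Constants $c,C$ in exponential rates do not depend on the parameters $\rho,\delta$ introduced below, unless this is indicated.

Every point of $\SC=\{\psi\in\mathbb C^n:\psi^2=1\}$ can be written as
\[
\psi=a\cosh\tau+ia'\sinh\tau,\qquad \tau=\tau(\psi)\ge0,
\]
with a real orthonormal \emph{frame} $(a,a')$. It is the point $\theta=i\tau$ of the complex great circle $a\cos\theta+a'\sin\theta$, on which $\tau=|\Im\theta|$. Let $\dot\psi$ be the derivative in $\theta$, and let $\TT_\tau=\{\psi:\tau(\psi)\le\tau\}$. The complex rotation $M_\psi$ that sends $(a,a')$ to $(\psi,\dot\psi)$ and fixes $\{a,a'\}^\perp$ maps $S$ into $\TT_{\tau(\psi)}$.

Two facts follow from Fourier series on great circles and are used freely. A polynomial $\varphi$ of degree $k$ satisfies $\sup_{\TT_\tau}|\varphi|\le e^{k\tau}\sup_S|\varphi|$. If $\varphi$ is holomorphic on $\TT_\tau$, its spherical harmonic component of degree $k$ is at most $C(1+k)^Ce^{-k\tau}\sup_{\TT_\tau}|\varphi|$ on $S$.

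Since $b_1<b_n$, we can fix $\tau^\circ<\tau_2<\tau_3$ with
\[
\tanh\tau^\circ=b_1/b_n,\qquad \tanh\tau_3<\sqrt{b_1/b_n}.
\]
Then $\Re\,x\cdot Bx>0$ on $\TT_{\tau_3}$. Let $p_0\propto\sqrt{x\cdot Bx}$ be the Jeffreys density on $S$ (cf.\ \cite{CB}).

\textbf{Proposition 1.} There are probability densities $p_\ep$ on $S$ such that $\tilde h(\cdot;p_\ep)$ is constant on $S$ up to $O(e^{-c/\ep})$. They are even in each coordinate, holomorphic on $\TT_{\tau_3}$, and equal to $p_0+O(\ep)$ there.
\begin{proof}
The restriction of $A$ to $x^\perp$ has determinant $(x\cdot Bx)\det A\neq0$. So points near $A\TT_{\tau_3}$ have a unique form $y=(r+A)\omega$ with $\omega\in\SC$ and $r$ small, and $\omega$ is a nondegenerate critical point of $x\mapsto Q(y-Ax)$. By Laplace's method, the output density of an input density $p$ has the formal expansion $c\,\ep^{-1/2}e^{-Q(r\omega)/\ep}\mathsf Ap(y)$, where $\mathsf A=\sum\ep^j\mathsf A_j$ and $\mathsf A_0p(Ax)=p(x)/p_0(x)$. Let $\mathsf B\varphi(x)=(e^{\ep\nabla\cdot A\nabla/2}\varphi)(Ax)$. The marginal entropy density is formally constant if
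\begin{equation}\label{N}
\mathcal N(p):=\mathsf B\ln\mathsf Ap-\ep^{-1}\mathsf B[Q(r\omega)]+\tfrac12=0 .
\end{equation}
The last two terms together form a power series without constant term. Hence (\ref{N}) determines $p=\sum\ep^jp_j$ recursively, and the $p_j$ are real and even in each coordinate. We show that $|p_j|\le C(Cj)^j$ on $\TT_{\tau_3}$.

For a series modulo $\ep^N$, let $\|\varphi\|_{s,t}=\sum_{j<N}t^j\sup|\varphi_j|$. The supremum is over $\TT_{\tau_3+s}$, or over $\{(r+A)\omega:\omega\in\TT_{\tau_3+s},|r|\le s\}$. Here $s_0/2\le s\le s_0$, and $s_0$ is small. By Cauchy's estimates in Morse coordinates, the $j$th term of a Laplace expansion has norm at most $C(Cj/d^2)^j$ from level $s$ to level $s-d$. Assume $t\le cd^2/N$ with $c$ small. Then $\mathsf A$ and $\mathsf B$ are bounded between these levels, and $\mathsf A-\mathsf A_0$ is small.

\emph{Step 1.} Let $\|p-p_0\|_{s,t}\le c_1$ with $c_1$ small, and put $\varphi=1/\mathsf Ap=\sum\ep^l\varphi_l$. We claim that $\mathsf L=\mathcal N'(p)=\mathsf B\varphi\mathsf A$ has a bounded inverse from level $s-2d$ to level $s-4d$.

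The quantity $\mathsf Lq(x)$ is a formal Laplace integral of $\varphi(y)q(x')$ over $(y,x')$, with phase $Q(y-Ax)+Q(y-Ax')-Q(r\omega)$. Relative to $B$, its Hessian in $y$ has eigenvalues $2$ and $1$. By the Morse lemma the phase becomes $\Phi(x,x')+\tilde y^2/2$, where $\Phi=\frac14(x-x')\cdot A(x-x')+O(|x-x'|^3)$.

Let $\tilde{\mathsf L}q(x'')$ be the formal Laplace integral of $e^{+\Phi(x,x'')/\ep}q(x)$ over $x$. It obeys the same bounds as $\mathsf B$. Formal Laplace integrals satisfy Fubini's theorem and the change of variables formula. In local coordinates, $\Phi(x,x')-\Phi(x,x'')=(x'-x'')\cdot\theta$, and $\theta$ can replace $x$ as a variable (Kuranishi's device, see \cite{Sj}). Therefore
\[
\tilde{\mathsf L}\mathsf Lq(x'')=e^{\ep\Delta_{\tilde y}/2+\ep\partial_\theta\cdot\partial_{x'}}\big[J\,\varphi(y)\,q(x')\big]\Big|_{\tilde y=\theta=0,\ x'=x''},
\]
with a fixed nonvanishing Jacobian $J$. The leading term is multiplication by a nonvanishing function, and we divide by it. The term that contains $\varphi_l$ and the $j$th term of the exponential differentiates $q$ at most $j$ times. With a loss $d'\le d$, its norm is thus at most $C\sup|\varphi_l|\,(Cj/dd')^j$. In each product of the Neumann series, allot the loss $d'=dj/N$ to a factor of index $j$. The total loss is at most $d$, and the factor is bounded by $C\sup|\varphi_l|(CN/d^2)^j$. The sum of these bounds over $(j,l)\ne(0,0)$, weighted by $t^{j+l}$, is below $1/2$. This proves the claim.

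\emph{Step 2.} Let $p^{(i)}=\sum_{j<2^i}\ep^jp_j$ and $N=2^{i+1}$. Modulo $\ep^N$, we have $p^{(i+1)}-p^{(i)}=-\mathcal N'(p^{(i)})^{-1}\mathcal N(p^{(i)})$. Fix a small $t_0$, and put $d_i=C\sqrt{t_02^i}$ and $s_{i+1}=s_i-4d_i$. If $\|p^{(i)}-p_0\|_{s_i,t_i}\le c_1$ with $t_i\le t_0$, Step 1 bounds the increment by a constant $C_1\geq c_1$ in the norm $(s_{i+1},t_i)$. The increment has order at least $2^i$, so its norm is at most $c_12^{-i-1}$ at
\[
t_{i+1}=t_i\,(c_12^{-i-1}/C_1)^{2^{-i}} .
\]
These numbers satisfy $t_i\ge ct_0$, and $s_i\ge s_0/2$ as long as $2^i\le c/t_0$. Thus $|p_j|\le C(ct_0)^{-j}$ for $j\le c/t_0$. The choice $t_0=c/j$ gives the bound on $p_j$.

\emph{Step 3.} Truncate $p$, $\mathsf A$ and $\mathsf B$ after $N=\lfloor c/\ep\rfloor$ terms, with $c$ small. Then $\mathcal N$ becomes a bounded holomorphic function of the expansion parameter on the disc of radius $2\ep$, with a zero of order at least $N-1$ at the origin. Its value at $\ep$ is therefore $O(2^{-N})$. For bounded holomorphic amplitudes, the error of Laplace's method after $N$ terms is $O((CN\ep)^N+e^{-c/\ep})$ \cite[Sec.\ 2]{Sj}. Outputs at a fixed distance from $Ax$ contribute $O(e^{-c/\ep})$ to $\tilde h$. Normalizing the truncated series gives $p_\ep$.
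\end{proof}

\textbf{Proposition 2.} The upper bound in (\ref{main}) holds. Moreover, for every $\varphi$ holomorphic on $\TT_1$,
\begin{equation}\label{quad}
\Big|\int\varphi\,d\mu^*-\int\varphi\,p_\ep\Big|\le e^{-c/\ep}\sup_{\TT_1}|\varphi| .
\end{equation}
\begin{proof}
Let $f_\ep$ be the output density of $p_\ep$. Then $h(f_\ep)\le h(f)$, and
\[
h(f)+\mathrm{KL}(f\|f_\ep)=\int\tilde h(\cdot;p_\ep)\,d\mu^*\le h(f_\ep)+O(e^{-c/\ep}).
\]
So $\mathrm{KL}(f\|f_\ep)$ and $h(f)-h(f_\ep)$ are $O(e^{-c/\ep})$. Now $\int Dp_\ep=h(f)-h(f_\ep)-\mathrm{KL}(f_\ep\|f)$, and $D$ is nonnegative on $S$ with Lipschitz constant $\ep^{-C}$. This gives the upper bound.

For $a\in S$, the function $s\mapsto\int e^{s\,a\cdot x/\ep}d(\mu^*-p_\ep)$ is at most $2e^{|s|/\ep}$ in modulus. By Pinsker's inequality, applied to the characteristic function of $By$, it is $O(e^{-c/\ep})$ on a short imaginary segment. By the two-constants theorem, the same holds on a small disc about $0$. Cauchy's estimates give $\int(a\cdot x)^kd(\mu^*-p_\ep)=O(e^{-c/\ep})$ for $k\le c/\ep$. Zonal polynomials of degree $k$ have coefficients at most $C^k$, so the harmonic components of $\mu^*-p_\ep$ of these degrees are $O(C^ke^{-c/\ep})$. Truncating the harmonic expansion of $\varphi$ at degree $c'/\ep$, with $c'$ small, gives (\ref{quad}).
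\end{proof}

Suppose now that the lower bound in (\ref{main}) is false. Then $\ep\ln\max_SD\to-\infty$ along a sequence $\ep\to0$, to which we restrict attention. The three-lines theorem on great circles gives
\begin{equation}\label{hyp}
\ep\ln\sup_{\TT_\tau}|D|\to-\infty\qquad\text{for every }\tau .
\end{equation}

We use slightly tilted tubes; the tilt is needed in Proposition 8. With $e_i$ the coordinate vectors and $\eta'>0$ small, let
\[
L=I+\eta'(e_1e_1^T+e_1e_n^T+e_ne_1^T-e_ne_n^T),\qquad \chi(y)=\frac{Ly}{\sqrt{(Ly)^2}},\qquad t(y)=\tau(\chi(y)).
\]
On any fixed tube, $\chi$ is $O(\eta')$-close to the identity. For $x\in\SC$ and a frame $(a,a')$ of $\chi(x)$, put $\nu=\nabla\ln\big((a-ia')\cdot\chi\big)(x)$. Then $\nu\cdot x=0$, and $dt=\Re(\nu\cdot dy)$ at $x$ if $t(x)>0$. For $\eta'=0$ we have $\nu=-i\dot x$.

The extreme singular values of $BL^{-1}$ are $b_1(1-\eta')+O(\eta'^2)$ and $b_n(1+\eta')+O(\eta'^2)$. They are simple, with singular vectors in the plane of $e_1$ and $e_n$. Let $\tanh\tau_1$ be their ratio, so that $\tau_1=\tau^\circ+O(\eta')<\tau_2$. For $\tau=t(x)\le\tau_1$,
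\begin{equation}\label{pos}
\Re\frac{(Bx)^2}{(Lx)^2}=\cosh^2\tau\,|BL^{-1}a|^2-\sinh^2\tau\,|BL^{-1}a'|^2\ge0 .
\end{equation}
It follows that $(Bx)^2$ vanishes in $\{t\le\tau_1\}$ exactly at $\pm x_0$ and $\pm\bar x_0$, where $x_0=e_1\cosh\tau^\circ+ie_n\sinh\tau^\circ$. These four points have $t=\tau_1$ and are called \emph{exceptional}.

\textbf{Proposition 3.} Let $\eta>0$ be small, and let $\eta'$ be small depending on $\eta$. Let $t(x)\le\tau_1$.

(a) The equation $(Bx-\varsigma\nu)^2=0$ has a simple root $\varsigma_+$. If $x$ is not exceptional, then $\varsigma_+\neq0$ and $|\arg\varsigma_+|\le\pi/2+\eta$. If $t(x)=0$, then $\Re\varsigma_+>0$.

(b) If $t(x)<\tau_1$, $\ \pi/4+\eta\le\pm\alpha\le\pi/4+2\eta$, and $s_0,s_1,s_2\ge0$ are not all zero, then
\[
(s_0e^{2i\alpha}Bx-s_1\nu\pm is_2x)^2\ne0 .
\]
\begin{proof}
First let $\eta=\eta'=0$, and allow $t(x)=\tau^\circ$. The vector in (b) is $\pm i\mathsf Nx$, where $\mathsf N=s_0B+s_2I\pm s_1\mathsf J$, $\mathsf Ja=a'$ and $\mathsf Ja'=-a$. If its square is zero, then $\tanh\tau=|\mathsf Na|/|\mathsf Na'|$. Put $d=s_0(b_n-b_1)/2$ and $d'=|s_0(b_n+b_1)/2+s_2+is_1|$. Both norms lie in $[d'-d,d'+d]$, and $(d'-d)/(d'+d)\ge b_1/b_n$. So a zero occurs only if $s_1=s_2=0$ and $x\in Z$. Here $Z$ is the set where $\tau=\tau^\circ$ and $a,a'$ are eigenvectors for $b_1,b_n$.

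In particular, off $Z$ no root $\varsigma$ lies on the imaginary axis. At $\tau=0$ the roots are $i\,a'\cdot Ba\pm(|Ba|^2-(a'\cdot Ba)^2)^{1/2}$. Hence off $Z$ there is one root in each open half-plane. On $Z$ we have $x\cdot Bx>0$ and $\nu\cdot Bx>0$, and the roots are $0$ and $-2\nu\cdot Bx$.

Now let $\eta'>0$. Near $Z$, the small root of $(Bx+\varsigma'x-\varsigma\nu)^2=0$ satisfies
\[
\varsigma_+(0)=(c_1+o(1))(Bx)^2,\qquad \varsigma_+(\varsigma')-\varsigma_+(0)=(c_2+o(1))\varsigma',
\]
with $c_1,c_2>0$, as $\eta'$, $\varsigma'$ and the distance to $Z$ tend to zero. Part (a) follows from (\ref{pos}) in a small neighborhood of $Z$, and from continuity outside it.

By compactness, a zero in (b) must have $x$ near $Z$ and $s_1/s_0,s_2/s_0$ small. It would give $\varsigma_+(0)=\varsigma-(c_2+o(1))\varsigma'$ with $\varsigma=s_1e^{-2i\alpha}/s_0$ and $\varsigma'=\pm is_2e^{-2i\alpha}/s_0$. The right side lies in the convex cone $\{|\arg|\ge\pi/2+2\eta\}\cup\{0\}$, contrary to (a).
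\end{proof}

Next we separate the low and high frequencies of the input. Let $\zeta$ range over the vectors $a-ia'$, with the invariant probability measure. By Schur's lemma, the harmonic component of degree $k$ of the image of $\mu^*$ under $\chi$ is
\[
\int c_k(\zeta)(\zeta\cdot\psi)^k\,d\zeta,\qquad c_k(\zeta)=\gamma_k\int(\bar\zeta\cdot\chi(x))^k\,d\mu^*(x),\qquad 0<\gamma_k\le C(1+k)^C .
\]
Write $\|c_k\|=\max_\zeta|c_k(\zeta)|\le\gamma_k$ and $\kappa=\ep k$. By (\ref{quad}), there is $\kappa_0>0$ such that the sum of the components with $\kappa\le\kappa_0$, pulled back by $\chi$, has density $p_\ep+O(e^{-c/\ep})$ on $\{t\le\tau_2\}$. Let $g^\flat$ be the transform (\ref{g}) of this density. Let $G_{k,\zeta}$ be the transform of the pull-back of $(\zeta\cdot\psi)^kd\psi$, divided by $g^\flat$. Then
\begin{equation}\label{E}
g=g^\flat(1+E),\qquad E=\sum_{\kappa>\kappa_0}\int c_k(\zeta)\,G_{k,\zeta}\,d\zeta .
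\end{equation}
We study these functions on
\[
\mathcal D=\{y=(r+A)\omega:\ |r|\ge r_0,\ |\arg r|\le\pi/3,\ \omega\in\SC,\ t(\omega)\le\tau_2\},
\]
with $r_0$ large. The pair $r$, $\psi=\chi(\omega)$ serves as coordinates on $\mathcal D$.

\textbf{Proposition 4.} On $\mathcal D$ we have $g^\flat=\ep^{(n-1)/2}e^{\Sigma_0/\ep}(J_0+o(1))$, where $J_0\ne0$, $\Sigma_0=r+\omega\cdot A\omega/2$ and $\nabla\Sigma_0=\omega$. Also,
\begin{equation}\label{crude}
|G_{k,\zeta}|\le\ep^{-C}e^{k[t(\omega)-c\min(1,\kappa/|r|)]},\qquad\text{and}\qquad |G_{k,\zeta}|\le\ep^{-C}e^{-k}\ \text{ if }\kappa\ge C|r| .
\end{equation}
Let $\kappa\le c|r|$. If $|\zeta\cdot\psi|\le1/2$, then $|G_{k,\zeta}|\le\ep^{-C}(3/4)^k$. Otherwise,
\begin{equation}\label{fine}
G_{k,\zeta}=e^{\Sigma/\ep}\big(J_\ep+O(e^{-c/\ep})\big),\qquad \Sigma=\kappa\ln(\zeta\cdot\psi)-\frac{\kappa^2}{2r}(1+\mathcal R).
\end{equation}
Here $J_\ep$ is holomorphic in $(y,\kappa,\zeta)$ and has a nonvanishing limit. The function $\mathcal R$ is holomorphic in $(\psi,\zeta,\kappa/r,1/r,\eta')$ and vanishes when the last three variables do.
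\begin{proof}
The exponent in (\ref{g}) equals $[\Sigma_0-\frac12(x-\omega)\cdot(r+A)(x-\omega)]/\ep$. Move the sphere to the contour $\chi^{-1}(M_\psi S)$. On it, $t\le t(\omega)$, and the quadratic form has real part at least $c|r||x-\omega|^2$. Laplace's method gives the formula for $g^\flat$.

On the same contour, $|\zeta\cdot\chi(x)|\le\min(e^{t(\omega)},|\zeta\cdot\psi|+C|x-\omega|)$. This gives the bound $(3/4)^k$. Next, rotate $M_\psi S$ by an imaginary angle of size $s$ in the plane of $\zeta$. This multiplies $\zeta\cdot\chi(x)$ by $e^{-s}$ and costs at most $e^{C|r|s^2/\ep}$ for bounded $s$. The choices $s=c\min(1,\kappa/|r|)$ and $s=\tau_2+2$ give (\ref{crude}).

Finally, if $\kappa/|r|$ is small and $|\zeta\cdot\psi|\ge1/2$, the term $\kappa\ln(\zeta\cdot\chi(x))$ is a small holomorphic perturbation of the phase near $\omega$, and the rest of the contour is negligible. The saddle-point method gives (\ref{fine}), with $\Sigma_0+\Sigma$ the critical value. Its expansion uses $(\nabla\ln\zeta\cdot\chi)^2=-1$ for $\eta'=0$.
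\end{proof}

The decay of the high frequencies is measured by
\[
\varrho(K)=\min\Big\{\tau_2,\ \liminf_{\ep\to0}\ \min_{\kappa_0<\ep k\le K}\frac{-\ln\|c_k\|}{k}\Big\},\qquad \tau_*=\inf_K\varrho(K)\ge0 .
\]
By (\ref{crude}),
\begin{equation}\label{Eb}
\ep\ln|E|\le\sup_{\kappa\ge\kappa_0}\kappa\big[t(\omega)-\varrho(\kappa+1)-c\min(1,\kappa/|r|)\big]+o(1).
\end{equation}
In particular, $E$ is exponentially small where $t(\omega)\le\tau_*$. Wherever $|E|\le1/2$, we continue $V$ holomorphically by $V=V^\flat+\ln(1+E)$. Here $V^\flat$ is holomorphic on all of $\mathcal D$, and $\ep V^\flat\to\Sigma_0-Q$.

The next proposition turns the global assumption (\ref{hyp}) into a local one. In it, $y=rx$ with $x\in\SC$ are ordinary polar coordinates, and $\alpha=\arg r$. They differ from $(r,\omega)$ by a relative error $O(1/|r|)$.

\textbf{Proposition 5.} Let $0<\tau'<\min(\tau_*,\tau_1)$ and let $\rho$ be large. On the set $\{\rho/2\le|r|\le2\rho,\ |\alpha|\le\pi/4+\eta,\ t(x)\le\tau'\}$ there is a holomorphic $w$ with
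\[
(\ep^2\Delta-1)w=e^{-Q/\ep}V,\qquad |w|\le e^{(-\Re Q+C\rho)/\ep}.
\]
\begin{proof}
Let $w$ be the Schwartz solution on $\mathbb R^n$, and put $v=e^{Q/\ep}w$.

\emph{Step 1: real points.} Up to a power of $\ep$, the value $w(y)$ equals
\[
\int_{i\mathbb R^n}e^{-z\cdot y/\ep}\,\frac{e^{z\cdot Az/2\ep}D(z)}{z^2-1}\,dz .
\]
Integration by parts in (\ref{D}) bounds the numerator of the fraction by $\ep^{-C_N}e^{\Re z\cdot A\Re z/2\ep}(1+|z|)^{-N}$, for bounded $\Re z$ and any $N$. Choose the first axis along $By$. For each value $i\xi'$ of the other coordinates, shift the line of integration to $\Re z_1=|By|+O(\ep)$, keeping a distance $\ep$ from the pole $\sqrt{1+|\xi'|^2}$. The shifted integral is at most $\ep^{-C}e^{-Q(y)/\ep}$. The residues involve $D$ on a bounded part of $\SC$, and are negligible by (\ref{hyp}). Thus $v$, and likewise each of its derivatives, is at most $\ep^{-C}$ on real compact sets.

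\emph{Step 2: the set $t=0$.} For fixed large $|r|$, the equation for $w$ is a wave equation on $S$ with time $\alpha$:
\[
\partial_\alpha^2w+i(n-2)\partial_\alpha w-\Delta_Sw=-\ep^{-2}r^2(w+e^{-Q/\ep}V).
\]
Its solution is the holomorphic continuation of $w$ in $r$, since each harmonic component solves a linear ordinary differential equation. Energy estimates lose a factor $\ep^{-C}e^{C|r|/\ep}$. For $|\alpha|\le\pi/4-\eta$ and $|r|\ge r_1$, with $r_1$ a large constant, they give $|w|\le e^{-c|r|^2/\ep}$.

To sharpen this, we use H\"ormander's inequality \cite{Hor}: $\|u\|_2\le C\|\mathsf Pu\|_2$ for $u\in C_c^\infty$ of a fixed ball, uniformly over constant coefficient operators $\mathsf P$ with principal part $\Delta$. It therefore holds with any linear exponential weight. Let $y_1$ be real with $|y_1|\asymp\rho$. Apply the inequality to $w(e^{i\alpha}y)$, cut off to $r_1\le|y|\le K\rho$, with the weight $e^{\cos2\alpha\,By_1\cdot y/\ep}$. The weighted source is at most $\ep^{-C}e^{\cos2\alpha\,Q(y_1)/\ep}$. The cutoff terms are smaller when $K$ and $\rho$ are large. Doing the same for derivatives gives $|v(e^{i\alpha}y_1)|\le\ep^{-C}$.

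For $\pi/4-\eta\le|\alpha|\le\pi/4+3\eta$, the function $-\Re Q=-|r|^2\cos2\alpha\,Q(x)$ increases with $|\alpha|$ inside light cones, because $\eta$ is small. The local energy estimate then gives $\ep\ln|v|\le C\rho$.

This bound extends to a neighborhood of $t=0$. Interior analytic estimates for the Laplacian in $n+1$ variables, applied to $w(y)e^{iy_{n+1}/\ep}$, give $|w|\le e^{C_\rho/\ep}$ on a complex neighborhood of the real annulus that does not depend on $\ep$. Apply the energy estimate to $w(My)$, for complex rotations $M$ near the identity. It shows that $w$ is holomorphic, with a bound of the same form, on such a neighborhood of $t=0$. By the three-lines theorem on great circles, there is $t_\rho>0$ such that $\ep\ln|v|\le C\rho$ for $t\le t_\rho$, $|r|\asymp\rho$ and $|\alpha|\le\pi/4+3\eta$.

\emph{Step 3: a maximum principle.} Fix $\tau'<\tau''<\min(\tau_*,\tau_1)$ and a small $\delta'>0$. Put $\ell(r)=\ln(r/\rho+\rho/r)$, $\alpha_j=\pi/4+j\eta$, and
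\[
\Phi=\frac1{\tau''-t-\delta'\Re\ell(r)}+\frac{(|\alpha|-\alpha_1)_+^3}{\alpha_2-|\alpha|}.
\]
Let $\mathcal O$ be the set where both denominators are positive. There $\Re\ell\ge0$, $|r|\asymp\rho$ and $V=O(1/\ep)$. For $t>0$ we have $d\Phi=\Re(\xi\cdot dy)$, where
\[
r\xi=s_1(\nu+O(\delta')x)\mp is_2x,\qquad s_1>0,\quad s_2\ge0,
\]
with the upper sign for $\alpha>0$. Since $\nu^2=-1+O(\eta')$, we have $\xi^2\ne0$. Zerner's theorem \cite{Zerner} states that a holomorphic solution extends across a noncharacteristic $C^1$ hypersurface across which the right side extends. Applied to the level sets of $\Phi$, it extends $w$ to $\mathcal O$. Slightly larger values of $\tau''$ and $\alpha_2$ show that $w$ is bounded on $\mathcal O$.

Hence $\ep\ln|v|-\Phi$ attains its maximum at some $y\in\mathcal O$. Suppose that $t>t_\rho$ and $|\alpha|<\alpha_1$ there. Vary $r$, and move $\chi(x)$ on its great circle so that $\theta+i\delta'\ell(r)$ stays constant. This is a complex curve on which $\Phi$ is constant, so $|v|$ is constant on it too. We may therefore assume that $t\le t_\rho$ or $|\alpha|\ge\alpha_1$.

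In the first case the maximum is at most $C\rho$ by Step 2. Otherwise $\Phi''=O((1+|\xi|)^2)$ on the ball of radius $\sqrt\ep/(1+|\xi|)$ about $y$, with a constant independent of $\ep$. So $|v(y')e^{-\xi\cdot(y'-y)/\ep}|\le C|v(y)|$ on this ball. By Cauchy's estimates,
\[
V(y)=\big[(By-\xi)^2-1+O(\sqrt\ep(1+|\xi|)^2)\big]v(y).
\]
By Proposition 3(b) and compactness, $|(By-\xi)^2|\ge c(|y|+|\xi|)^2$ for small $\delta'$. Thus $|v(y)|=O(1/\ep)$. In both cases $\ep\ln|v|\le\Phi+C\rho$ on $\mathcal O$, and $\Phi\le C$ on the set in the statement.
\end{proof}

For the next three propositions assume $\tau_*\le\tau_1$. We select a dominant wave packet. For small $\delta>0$, let
\[
\sigma=\min_{\kappa>\kappa_0}\Big[\frac{-\ln\|c_k\|}{k}+\delta\ln\kappa\Big],\qquad \beta(\kappa)=-\sigma\kappa+\delta\kappa\ln\kappa,\qquad d_k=c_ke^{-\beta(\kappa)/\ep},
\]
and $d_k=0$ for $\kappa\le\kappa_0$. Pass to a subsequence on which $\sigma$ tends to its lower limit. We have $\max_k\|d_k\|=1$. Let the maximum
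\begin{equation}\label{Nn}
N=\max_{\kappa'\in\mathbb R,\ \zeta}\Big|\sum_kd_k(\zeta)\,e^{-(\ep k-\kappa')^2/2\ep}\Big|
\end{equation}
be attained at $(\kappa_*,\zeta_*)$, and put $\sigma_*=\sigma-\delta\ln\kappa_*$. Since $d_k(e^{is}\zeta)=e^{-iks}d_k(\zeta)$, we have $1\le N\le C\ep^{-1/2}$. Hence some $k$ with $\ep k-\kappa_*\to0$ has $\|d_k\|\ge\ep$, and so $-k^{-1}\ln\|c_k\|=\sigma_*+o(1)$. It follows that $\kappa_*$ is bounded.

Starred quantities depend on $\ep$, and we pass to subsequences on which they converge. Their limits satisfy
\begin{equation}\label{sel}
\kappa_*\ge\kappa_0,\qquad \tau_*\le\sigma_*\le\varrho(K)+\delta\ln(K/\kappa_*)\quad\text{whenever }\varrho(K)<\tau_2 .
\end{equation}
Thus $\sigma_*\to\tau_*$ as $\delta\to0$. With $\zeta_*=a_*-ia_*'$, define
\[
x_*=\chi^{-1}\big(a_*\cosh(\sigma_*-\delta)+ia'_*\sinh(\sigma_*-\delta)\big),\qquad \nu_*=\nabla\ln(\zeta_*\cdot\chi)(x_*).
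\]
The number $\sigma_*-\delta=-\beta'(\kappa_*)$ may be negative. Along a sequence $\delta\to0$, the pair $(x_*,\nu_*)$ tends to a pair $(x_\infty,\nu_\infty)$ with $t(x_\infty)=\tau_*$.

Return to the coordinates $(r,\psi)$ on $\mathcal D$, and put
\[
\rho=\frac{\kappa_*}\delta,\qquad \vartheta=\eta'+\frac\delta{\kappa_0},\qquad P=\Re\frac{\rho}{2r},\qquad T=\frac{\tau(\psi)-\sigma_*}{\delta}-1,
\]
\[
\mathcal G_0(T,P)=\max_{|s-1|\le1/4}\,s\,[1+T+\ln s-Ps].
\]
At $(0,1)$ we have $\mathcal G_0=0$ and $\partial_T\mathcal G_0=\partial_T^2\mathcal G_0=1$. Fix a small numerical $\eta_0$ such that, for $|T|,|P-1|\le\eta_0$, these derivatives lie in $[0.99,1.01]$ and the bracket is at most $-c$ for $|s-1|\ge1/4$. The tilt $\eta'$ is fixed small compared with $\eta_0$, and $\delta$ is chosen afterwards.

\textbf{Proposition 6.} (a) Let $|P-1|\le\eta_0/4$. If $T\le-\eta_0$, then $|E|\le e^{-c\delta/\ep}$. If $|T|\le\eta_0$, then
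\begin{equation}\label{Psi}
|E|\le\ep^{-C}e^{\Psi/\ep}+e^{-c\delta/\ep},\qquad \Psi=\kappa_*\delta\,\mathcal G .
\end{equation}
Here $\mathcal G$ is a smooth function of $T$, $r/\rho$ and the frame of $\psi$, and is $O(\vartheta)$-close to $\mathcal G_0$ in $C^2$.

(b) Let $y_*=(\lambda+A)x_*-\kappa_*\nu_*$, where $|\arg\lambda|\le\pi/4+\eta$ and $|\Re(\rho/2\lambda)-1|\le\eta_0/5$. Then at $y_*$,
\[
\Psi_*:=\Psi(y_*)=\kappa_*\delta\Big[\Re\frac\rho{2\lambda}-1+O(\vartheta)\Big],\qquad d\Psi=\Re(\xi\cdot dy),\qquad \xi=x_*-\omega(y_*)=\frac{\kappa_*}\lambda\big(\nu_*+O(\delta)\big).
\]
The errors are in $C^1$ with respect to $\lambda/\rho$.

(c) Suppose also that $|\Psi_*|\le\delta^2$. Write $y=y_*+\sqrt\ep\,Y$. Along a subsequence,
\[
E_\ep(Y)=\ep^{2-n}N^{-1}e^{-\Psi_*/\ep-\xi\cdot Y/\sqrt\ep}E(y)
\]
converges locally uniformly to an entire function $E_\infty\not\equiv0$, which satisfies
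\begin{equation}\label{tr}
x_*\cdot\nabla E_\infty+(x_*\cdot\Sigma_0''Y)\,E_\infty=0 .
\end{equation}
Moreover, $\ep^{-C}$ in (\ref{Psi}) can be replaced by $C\ep^{n-2}N(1+|Y|)^C$.
\begin{proof}
(a) Put $s=\kappa/\kappa_*$, so that $\beta=\kappa(-\sigma_*+\delta\ln s)$. The terms of (\ref{E}) that are not covered by (\ref{fine}) are $O(e^{-c/\ep})$ in total, by Proposition 4 and since $\delta\ln(C/\delta)$ is small. The others have size $\ep^{-C}e^{\Xi/\ep}$ at most, where
\[
\Xi=\beta+\Re\Sigma=\kappa_*\delta\,s\Big[1+T+\ln s-s\Re\frac{\rho(1+\mathcal R)}{2r}-\frac{\mathcal K}{\delta}\Big],\qquad \mathcal K=\tau(\psi)-\ln|\zeta\cdot\psi|\ge0 .
\]
The bracket is at most $-c$ if $T\le-\eta_0$ or $|s-1|\ge1/4$. Since $\kappa_*s\ge\kappa_0$, these terms contribute $e^{-c\delta/\ep}$. Define $\Psi$ as the maximum of $\Xi$ over $|s-1|\le1/4$ and $\zeta$.

The dependence on $\zeta$ is only through its oriented plane. If $\pi_\zeta$ is the projection on that plane and $(a,a')$ is the frame of $\psi$, then
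\[
|\zeta\cdot\psi|^2=\cosh^2\tau\,|\pi_\zeta a|^2+\sinh^2\tau\,|\pi_\zeta a'|^2+\sinh2\tau\,\det(\pi_\zeta a,\pi_\zeta a').
\]
Parametrize nearby planes as the span of $a+\sqrt\tau j$ and $a'+j'$, with $j,j'\perp a,a'$. Then $\mathcal K/\tau$ is smooth in $(j,j',\tau)$ up to $\tau=0$. It has a uniformly nondegenerate minimum $0$ at $j=j'=0$, and is bounded below by a positive constant on all planes outside a neighborhood of that point. Also $\tau\ge\delta/2$, and $\mathcal R=O(\vartheta)$ with all derivatives. So the maximum of $\Xi$ lies in a region where $\Xi$ has a unique critical point, which is a nondegenerate maximum. The implicit function theorem gives the claim on $\mathcal G$.

(b) By the definition of $y_*$, the saddle point in Proposition 4 for $(y_*,\kappa_*,\zeta_*)$ is $x_*$. Hence $\nabla_y\Sigma=x_*-\omega$. Also $\partial_\kappa\Sigma=\ln(\zeta_*\cdot\chi(x_*))=-\beta'(\kappa_*)$, and the derivatives of $\Sigma$ in $\zeta$ along $\{a_*,a_*'\}^\perp$ vanish. Solving $y_*=(r+A)\omega$ gives $r=\lambda(1+O(\delta))$ and the formula for $\xi$.

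Thus $\psi$ is within $O(\delta\vartheta)$ of the point $\theta=i(\sigma_*-\delta+\kappa_*/\lambda)$ on the great circle of $(a_*,a_*')$. So $T=2P-2+O(\vartheta)$, and the critical point $(\kappa_*,\zeta_*)$ lies in the region found in (a). It is therefore the maximizer. This gives the value of $\Psi$, and the envelope theorem gives its differential.

(c) Parametrize the planes near that of $\zeta_*$ by the null vectors
\[
\zeta(q)=\zeta_*+\sqrt{2\ep}\,q-\tfrac\ep2\,q^2\bar\zeta_*,\qquad q\in\{a_*,a'_*\}^\perp\otimes\mathbb C .
\]
For $n=2$ the variable $q$ is absent. Let $\mathsf n(q)=|\zeta(q)|/\sqrt2$, so that $\mathsf n(q)^{-\kappa_*/\ep}\to e^{-\kappa_*|q|^2/2}$. Let $\Lambda_q$ be the measure on $\mathbb R$ with mass $N^{-1}d_k(\zeta(q)/\mathsf n(q))$ at $u=(\ep k-\kappa_*)/\sqrt\ep$.

By (\ref{Nn}), the short-time Fourier transform of $\Lambda_q$ with Gaussian window is bounded by $1$. By the inversion formula \cite[Sec.\ 11.2]{Gr}, the $\Lambda_q$ form a bounded set of tempered distributions. The masses, multiplied by $\mathsf n(q)^k$, are antiholomorphic in $q$. By Montel's theorem, a subsequence converges to a family, again written $\Lambda_q$, such that
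\[
e^{\kappa_*|q|^2/2}\Lambda_q\ \text{ is antiholomorphic in }q,\qquad |\langle\Lambda_0,e^{-u^2/2}\rangle|=1 .
\]
With a smooth cutoff near $(\kappa_*,\zeta_*)$, formula (\ref{E}) is an integral over $q$ of pairings with $\Lambda_q$. For $|Y|\le\ep^{-1/10}$, the exponent of the test function has real part at most $\Psi(y)/\ep-c'|(u,q)-O(Y)|^2$, with $c'>0$. Its $u$-derivatives are $O(1+|u|+|q|+|Y|)$ by (b). This gives the improved form of (\ref{Psi}); for larger $Y$ that form is implied by (\ref{Psi}) itself. It also gives
\[
E_\infty(Y)=\text{const}\int\big\langle\Lambda_q,e^{\mathcal S(u,q,Y)}\big\rangle\,e^{-\kappa_*|q|^2/2}\,dq ,
\]
with a nonzero constant. Here $\mathcal S$ is the holomorphic quadratic Taylor term of $\beta+\Sigma$, and $\Re\mathcal S(u,q,0)-\kappa_*|q|^2/2$ is negative definite.

By (\ref{fine}), the mixed Hessian of $\mathcal S$ in $Y$ and $(u,q)$ has rank $n-1$. So if $E_\infty\equiv0$, the integral at $Y=0$ vanishes with any polynomial in $(u,q)$ inserted. Replace $\mathcal S(u,q,0)$ by $(1-s)\mathcal S(u,q,0)-su^2/2$. The integral is analytic in $s\in[0,1]$, and all its derivatives vanish at $s=0$. At $s=1$, the mean value property makes it a nonzero multiple of $\langle\Lambda_0,e^{-u^2/2}\rangle$. This contradiction shows that $E_\infty\not\equiv0$.

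Finally, $g^\flat E=g-g^\flat$ solves the differential equation in (\ref{g}). Its terms of order $\sqrt\ep$ give (\ref{tr}).
\end{proof}

\textbf{Proposition 7.} The point $x_\infty$ is exceptional. In particular, $\tau_*=\tau_1$.
\begin{proof}
Suppose not, and let $\varsigma\ne0$ be the root in Proposition 3(a) for $(x_\infty,\nu_\infty)$. In Steps 1 and 2 and in (\ref{bz}), $o(\cdot)$ refers to $\delta\to0$.

\emph{Step 1: the choice of a power.} By Proposition 6(b), the equation
\[
z^2=1,\qquad z:=By_*-m\xi,
\]
has a solution $m=\lambda^2(\varsigma+o(1))/\kappa_*$ that is holomorphic in $\lambda$. It is positive on a curve that is $C^1$-close to the ray $\arg\lambda=-\frac12\arg\varsigma$. On this curve $\Psi_*$ has a zero, and near the zero $d\Psi_*/dm=-(1+O(\vartheta)+o(1))\kappa_*\delta/2m$. So $\lambda$ can be chosen such that $m$ is a positive integer and
\begin{equation}\label{gam}
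|\Psi_*|\le0.26\,\gamma,\qquad \gamma:=\kappa_*\delta/m .
\end{equation}
We have $m\kappa_*\asymp\rho^2$ and $\gamma\asymp\delta^3$. Thus Proposition 6(c) applies, and the second term of (\ref{Psi}) is negligible compared with $e^{-\gamma/\ep}$. Since the root is simple and nonzero,
\begin{equation}\label{br}
z\cdot By_*=1+m\,z\cdot\xi=\lambda^2\big[\varsigma\,\nu_\infty\cdot(Bx_\infty-\varsigma\nu_\infty)+o(1)\big],\qquad |z\cdot By_*|\asymp\rho^2 .
\end{equation}

\emph{Step 2: test functions and discs.} Let $r_*$ and $(a,a')$ be the coordinate $r$ and the frame of $\psi$ at $y_*$. For $X=(X',X_n)\in a^\perp\times\mathbb R$ with $|X|\le c_0$, define $y(X,\tau)$ as follows. Its frame is $(a,a')$ turned by the real rotation generated by $a\wedge X'$. It has $\tau(\psi)=\tau$ and $r=r_*(1+\mathsf l(X))$, where $\mathsf l$ is a complex-valued linear form.

We choose $\mathsf l$, and a holomorphic $\Gamma$ with $(\nabla\Gamma)^2=1$ and $\nabla\Gamma(y_*)=z$, so that the following hold for $\Theta=\Gamma-Q$.
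\begin{itemize}
\item[(i)] For $\tau$ near $\tau_*$, the Hessian of $X\mapsto\Re\Theta(y(X,\tau))$ is at most $-c\rho^2I$.
\item[(ii)] For each $\varpi\in\mathbb C^n$ with $\varpi\cdot z=0$, there is an entire solution $U=e^{\Gamma/\ep}J$ of $(\ep^2\Delta-1)U=0$ with $J(y_*+\sqrt\ep Y)\to e^{\varpi\cdot Y}$ and $|J|\le Ce^{C|Y|}$ near the discs.
\end{itemize}
After $y$ and $z$ are divided by $\rho$, all data converge along a sequence $\delta\to0$. It suffices to obtain (i) in the limit and at $X=0$; then $c_0$ and $c$ do not depend on $\delta$. Note that $\nabla\Theta(y_*)=-m\xi$, and $m\partial_X\Psi=O(\rho^2\delta)$. So $X=0$ is a critical point of $\Re\Theta$ in the limit.

If $\tau_*=0$, take $\Gamma=z\cdot y$ and $\mathsf l=X_n$. Take $U$ proportional to $e^{z'\cdot y/\ep}$, with $z'=z+\sqrt\ep\varpi+O(\ep)\in\SC$. The limit disc is a piece of $e^{i\alpha}\mathbb R^n$ with $|\alpha|<\pi/4$, by Proposition 3(a). So (i) holds.

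If $\tau_*>0$, integrate $\exp\{[z'\cdot(y-y_*)+\mathcal A(z'-z)]/\ep\}$ over a small steepest descent disc through $z$ in $\SC$. Here $\mathcal A$ is a quadratic form that is nondegenerate on $z^\perp$. By the saddle-point method, this solution has a phase $\Gamma$ as required. A suitable $\mathcal A$ makes $\Gamma''(y_*)$ any symmetric matrix with kernel $\mathbb Cz$. Translating the solution by $\sqrt\ep Y_0$, with $\Gamma''Y_0=\varpi$, and normalizing gives (ii).

To obtain (i), work in the limit, with the holomorphic coordinates $l_0=\ln(r/r_*)$ and the components $l_1,\dots,l_{n-1}$ of $M_{\chi(x_\infty)}^{-1}\psi$ in $a^\perp$. On the disc, $l_1,\dots,l_{n-1}$ are, to first order, independent real linear functions of $X'$. If we allow every $\Gamma''$ with $\Gamma''z=0$, the Hessian $\mathsf H$ of $\Theta$ in these coordinates is arbitrary except that $\mathsf h=\mathsf H(z,\cdot)$ is prescribed. In the limit $z^2=0$, and
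\[
\mathsf h(\partial_{l_0})=z\cdot\nabla(y\cdot\nabla\Theta)=-2z\cdot By_*\ne0 .
\]
Take
\[
\mathsf H=-\sum_{i\ge1}K_il_i^2+\frac{\mathsf m^2}{\mathsf m(z)},\qquad \mathsf m=\mathsf h+\sum_{i\ge1}K_il_i(z)l_i ,
\]
with large generic $K_i>0$. Then $\mathsf m(z)\ne0$, because the null vector $z$ is not radial. Since $\mathsf m(\partial_{l_0})\neq0$, we can choose $\mathsf l$ so that the last term of $\mathsf H$ equals $-X_n^2$ on the tangent plane of the disc. As $\partial_{l_0}\Theta=0$, the curvature of the disc adds only a quadratic form in $X'$ that does not depend on the $K_i$. So (i) holds for large $K_i$. It survives a small perturbation that gives $\Gamma''$ rank $n-1$.

\emph{Step 3: the test integral is small.} Let $\Omega_+,\Omega_0,\Omega_-$ be the discs $X\mapsto y(X,\tau(X))$ on which $\Psi=\gamma,\Psi_*,-\gamma$, respectively. They exist for small $c_0$, because $\partial_T\mathcal G\ge0.98$. Put $\Theta_*=\Re\Theta(y_*)$. We claim that
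\begin{equation}\label{small}
\Big|\int_{\Omega_-}e^{-Q/\ep}UV\,dy\Big|\le e^{(\Theta_*-c\rho^2)/\ep},\qquad dy=dy_1\wedge\dots\wedge dy_n .
\end{equation}
By (i), $\Re\Theta\le\Theta_*-c\rho^2$ when $|X|=c_0$ and $\tau$ is near $\tau_*$. By Proposition 6(a), $|E|\le1/2$ at all points $y(X,\tau)$ with $\tau$ at most its value on $\Omega_-$. So, by Stokes' theorem, $\Omega_-$ may be replaced by a disc $\tau=\tau'$, with $\tau'\le\tau_*$ fixed and close to $\tau_*$.

If $\tau_*>0$, take $\tau'<\tau_*$. By Proposition 5, the integrand is $\ep^2\operatorname{div}(U\nabla w-w\nabla U)$. The boundary term is at most $e^{(\Theta_*-c\rho^2+C\rho)/\ep}$, which gives (\ref{small}).

If $\tau_*=0$, take $\tau'=0$. The integral over $\mathbb R^n$ is negligible by (\ref{hyp}). Write its outer part in the coordinates $y=(r+A)\omega$, $\omega\in S$. Replace the segment $r_0\le r\le K\rho$, with $K$ large, by the corresponding segment of the ray $\arg r=\arg r_*$ and two circular arcs. This is allowed by (\ref{Eb}). The new contour contains the disc $\tau=0$. On the rotated part, $\Re\Theta$ is, up to $o(\rho^2)$, a concave quadratic function with maximum $\Theta_*\asymp\rho^2$ at the center of the disc. On the remaining parts $\Re\Theta\le C\rho$, with Gaussian decay at infinity. This gives (\ref{small}) again.

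\emph{Step 4: isolating one power.} The function $\Re\Theta+m\Psi$ is stationary at $y_*$. By (i) and $\partial_T^2\mathcal G\le1.02$, for small $\delta$,
\begin{equation}\label{tay}
\Re\Theta+m\Psi\le\Theta_*+m\Psi_*-c\rho^2|X|^2+0.52\,m\kappa_*\delta\,(T-T_*)^2 ,
\end{equation}
where $T_*=T(y_*)$. Indeed, the other second-order terms are $O(\rho^2\delta)\,(|X|^2+|X||T-T_*|+\delta|T-T_*|^2)$. On $\Omega_\pm$, (\ref{gam}) gives $|T-T_*|\le1.3/m+C|X|$. So on these two discs the right side of (\ref{tay}) is at most $\Theta_*+m\Psi_*+0.9\gamma$.

On $\Omega_-$, split
\[
V=\Big[V^\flat-\sum_{1\le j<m}\frac{(-E)^j}j\Big]-\frac{(-E)^m}m-\sum_{j>m}\frac{(-E)^j}j .
\]
The first two parts are holomorphic on $\mathcal D$. Move their integrals to $\Omega_+$ and $\Omega_0$, respectively. The lateral boundaries are negligible, since $m\gamma=O(\rho\delta^2)$. The first part on $\Omega_+$ and the third part on $\Omega_-$ are both at most $\ep^{-C}e^{(m\Psi-\gamma)/\ep}$. Together with (\ref{small}), this gives
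\[
\Big|\int_{\Omega_0}e^{-Q/\ep}UE^m\,dy\Big|\le e^{(\Theta_*+m\Psi_*-\gamma/20)/\ep}.
\]

\emph{Step 5: this power cannot vanish.} Put $y=y_*+\sqrt\ep Y$ and let $\ep\to0$. The disc $\Omega_0$ becomes a real $n$-plane $\Pi$ whose complex span is $\mathbb C^n$. On $\Omega_0$ we have $|T-T_*|\le C|X|$, so (\ref{tay}) and Proposition 6(c) give Gaussian domination. Therefore
\[
\mathcal F(\varpi):=\int_\Pi E_\infty(Y)^m\,e^{Y\cdot\Theta''Y/2+\varpi\cdot Y}\,dY=0\qquad\text{whenever }\varpi\cdot z=0 .
\]
The function $\mathcal F$ is entire. By (\ref{tr}) and integration by parts,
\[
\mathsf b\cdot\nabla\mathcal F+(x_*\cdot\varpi)\mathcal F=0,\qquad \mathsf b=(\Theta''-m\Sigma_0'')x_* .
\]
We have $\Theta''z=-Bz$, $\ \Sigma_0''\omega=0$ and $\Sigma_0''=(I-\omega\omega^T)/r+O(r^{-2})$. By (\ref{br}),
\begin{equation}\label{bz}
\mathsf b\cdot z=-x_*\cdot Bz-m\,z\cdot\Sigma_0''\xi=-2\,z\cdot By_*/r_*+o(\rho)\ne0 .
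\end{equation}
So $\mathcal F$ solves a linear ordinary differential equation along lines transversal to a hyperplane on which it vanishes. Hence $\mathcal F\equiv0$. By Fourier inversion $E_\infty=0$ on $\Pi$, and thus everywhere. This contradicts Proposition 6(c).
\end{proof}

\textbf{Proposition 8.} For every $K$, $\varrho(K)>\tau_1$.
\begin{proof}
Otherwise $\varrho(K)=\tau_*=\tau_1$ for some $K$. By (\ref{sel}), $\kappa_0\le\kappa_*\le K$ and $\sigma_*=\tau_1+O(\delta)$. Choose $\lambda>0$ with $\Psi_*=0$. By Proposition 6(c), there are points $y_\ep=y_*+O(\sqrt\ep)$ with $\ep\ln|E(y_\ep)|\to0$. Freeze $r\asymp1/\delta$ at its value at $y_\ep$, and let $\psi$ move on its great circle. Then $\mathsf u(\theta)=\ep\ln|E|$ is subharmonic, and $\mathsf u\to0$ at a point $\theta_\ep=i\tau_1+O(\delta)$. By (\ref{Eb}), for small $\ep$,
\[
\mathsf u\le-\kappa_0(\tau_1-\Im\theta)\ \text{ for }0\le\Im\theta\le\tau_1,\qquad \mathsf u\le C'\delta\ \text{ for }|\theta-i\tau_1|\le C\delta,
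\]
where $C'$ depends on $C$ but not on $\delta$.

Now we use the tilt. The function $g$ is invariant under the reflection $y_n\mapsto-y_n$. So is $g^\flat$, up to a factor $1+O(e^{-c/\ep})$, because $p_\ep$ is even. Hence $|E|\le1$ also when $\omega$ lies in the mirror image of $\{t\le\tau_1\}$. At the points $e_1\cos\theta+e_n\sin\theta$ near $x_0$,
\[
t=\Im\theta+\eta'\Im(\cos2\theta-\sin2\theta)+O(\eta'^2).
\]
So at $x_0$ the derivative of $t$ in $\Re\theta$ is $-2\eta'\sinh2\tau^\circ+O(\eta'^2)\ne0$. For the mirror image it has the opposite sign. On this circle, the union of the two tubes therefore has a corner of angle larger than $\pi$ at each exceptional point.

By Proposition 7, the great circle of $\psi$ tends to the one in the plane of $e_1,e_n$ as $\delta\to0$, and $\theta=i\tau_1$ corresponds in the limit to an exceptional point. Hence there is a fixed truncated open sector with vertex $i\tau_1$ and angle $\pi/(1-\eta'')$, $\eta''>0$, with two properties. It contains a lower half-disc, and $\mathsf u\le0$ on any given compact subset of it once $\delta$ is small.

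We have $\mathsf u\le-c$ on a fixed arc well below the vertex. Fix a small $d>0$. By harmonic measure in the sector, $\mathsf u\le-cd^{1-\eta''}$ on the middle half of the lower semicircle $|\theta-i\tau_1|=d$, for small $\delta$. By harmonic measure in the half-disc of radius $d$,
\[
\mathsf u\le-cd^{-\eta''}(\tau_1-\Im\theta)\qquad\text{for }|\theta-i\tau_1|\le d/2,\ \ \Im\theta\le\tau_1 .
\]
The mean value inequality on a circle of radius $C\delta$ about $\theta_\ep$ now gives $0\le C'\delta-cd^{-\eta''}\delta$. This is false for small $d$.
\end{proof}

We can now disprove (\ref{hyp}). The inequality $\varrho(K)>\tau_1$ holds for all $K$, by Proposition 8 if $\tau_*\le\tau_1$ and trivially otherwise. Fix $K'$. By (\ref{Eb}), $E$ is exponentially small where $|r|$ is large and $t(y)\le\tau_1+K'/|r|$. Indeed, $t(\omega)=t(y)+O(1/|r|)$; bounded $\kappa$ are handled by the strict inequality, and large $\kappa$ by the term $c\kappa/|r|$.

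There is a real $n$-plane $\Pi$ in the kernel of $dt$ at $x_0$ on which $\Re Q$ is positive definite. For $\eta'=0$, take the real span of $x_0,A\dot x_0,e_2,\dots,e_{n-1}$. These vectors are $B$-orthogonal, and $x_0\cdot Bx_0$ and $\dot x_0\cdot A\dot x_0$ are positive. The property persists for small $\eta'$.

For large $\rho$, choose $y_0=\rho x_0+O(1/\rho)$ with $(By_0)^2=1$. Then $U=e^{By_0\cdot y/\ep}$ solves $(\ep^2\Delta-1)U=0$, and $e^{-Q/\ep}U$ is a constant multiple of $e^{-Q(y-y_0)/\ep}$. Choose a vector $\mathbf n$ with $dt(\mathbf n)=1$ at $x_0$, and let
\[
\Omega=\{y_0+\rho(Y-C|Y|^2\mathbf n):\ Y\in\Pi,\ |Y|\le c\},\qquad \mathcal I=\int_\Omega e^{-Q(y-y_0)/\ep}V\,dy ,
\]
with $C$ large and $c$ small. On $\Omega$ we have $t\le\tau_1+O(\rho^{-2})-|Y|^2$. So $\ep V\to\Sigma_0-Q$ uniformly on $\Omega$, and the limit at $y_0$ is $-\rho^2Q(x_0)+O(\rho)\ne0$. By Laplace's method, $|\mathcal I|\asymp\ep^{n/2-1}$.

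On the other hand, $\Omega$ can be moved to the flat disc with the same boundary, which lies in $\{t\le\tau'\}$ for a fixed $\tau'<\tau_1$. There Proposition 5 turns $\mathcal I$ into a boundary term, and $|\mathcal I|\le e^{(-c'\rho^2+C\rho)/\ep}$. This contradiction proves the lower bound in (\ref{main}).

It remains to estimate the zero set. We count zeros by Jensen's formula, as in \cite{DYPS}, and integrate over circles, as in \cite{DF}. Let $\varphi=e^{-C/\ep}D$, so that $|\varphi|\le1$ on $\TT_1$. On a great circle $\mathcal C$, both the number of zeros of $\varphi$ and the mean of $-\ln|\varphi|$ are at most $C\ln(1/\max_{\mathcal C}|\varphi|)$, by the Poisson--Jensen formula. Integrating over the great circles through a maximum point of $D$ gives $\int_S-\ln|\varphi|\le C/\ep$. Since $\ln(1/\max_{\mathcal C}|\varphi|)$ is at most the mean of $-\ln|\varphi|$ on $\mathcal C$, a uniformly random great circle contains on average at most $C/\ep$ zeros. By Crofton's formula, the $(n-2)$-dimensional measure of $\{D=0\}$ is at most $C/\ep=CR^2$. The theorem is proved.

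\section{Asymptotic behavior of the support}\label{as}
In this section $\mathbf H$ is as in the theorem, $R$ is sufficiently large, and the constants depend on $\mathbf H$.

\textbf{Corollary 1.} The largest open spherical cap that does not meet the support of $\mu^*$ has angular radius between $cR^{-2}$ and $CR^{-2}$.
\begin{proof}
By (\ref{main}) and $\sup_{\TT_1}|D|\le e^{C/\ep}$, the harmonic expansion of $D$ truncated at degree $C'/\ep$ is within $\frac1{10}\max_SD$ of $D$ on $S$. By Bernstein's inequality, $D>0$ on a cap of radius $c\ep$ about a maximum point.

The other direction is the usual covering argument for quadrature formulas (cf.\ \cite{Yudin}). Let $\theta$ be the angle from a given point, and let $N=\lfloor c/\ep\rfloor$. Let $K_N$ be the polynomial proportional to $(\sin\frac{N\theta}2/\sin\frac\theta2)^{2n+2}$ with integral $1$. Then $\int(1-\cos\theta)K_N\le C/N^2$. Put $\varphi=(\cos\theta-\cos(C'/N))K_N$. Since $c\le p_\ep\le C$, we have $\int\varphi p_\ep\ge N^{-2}$ for large $C'$. Also $\sup_{\TT_1}|\varphi|\le e^{CN}$, so (\ref{quad}) gives $\int\varphi\,d\mu^*>0$ if $c$ is small. Hence the cap of radius $C'/N$ has positive probability.
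\end{proof}

\textbf{Corollary 2.} Let $\mathbf H$ have exactly two distinct singular values, and write $\mathbf X=(\mathbf X',\mathbf X'')$ accordingly. Under the optimal input, the pair $(\|\mathbf X'\|,\|\mathbf X''\|)$ takes between $cR^2$ and $CR^2$ values. Given this pair, $\mathbf X'$ and $\mathbf X''$ are independent and uniform on their spheres.

In particular, for invertible $2\times2$ channels with unequal singular values and large $R$, the optimal input has $\Theta(R^2)$ mass points in the real case. In the complex case it is supported on $\Theta(R^2)$ tori, at most two of which degenerate to circles.
\begin{proof}
The distribution $\mu^*$ and the function $D$ are invariant under orthogonal maps of each block. So $D$ depends only on the angle $\arctan(\|\mathbf X''\|/\|\mathbf X'\|)$, and attains its maximum on a great circle that meets both blocks. By (\ref{main}) and Jensen's formula, it has at most $CR^2$ zeros on that circle. The angle is a $1$-Lipschitz function on $S$, so by Corollary 1 it takes at least $cR^2$ values on the support. A complex $2\times2$ channel is a real $4\times4$ channel with two double singular values.
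\end{proof}
For these channels, a fixed fraction of the angles lies in $[\pi/6,\pi/3]$, and each such angle contributes a set of $(n-2)$-dimensional measure at least $c$. The order $R^2$ in the theorem therefore cannot be improved in any dimension.

\section{Conclusion}\label{co}
For a fixed invertible Gaussian MIMO channel and a sufficiently large envelope, the optimal constant envelope input is uniform if all singular values are equal, and singular otherwise. In the second case its gaps have angular size of order $R^{-2}$, and for real $2\times2$ channels it has $\Theta(R^2)$ mass points. The lower bound on the variation of the marginal entropy density was obtained by contradiction, so its constant and the threshold $R_0$ are not explicit. The proof does not cover moderate values of $R$ or the peak power constraint. It also leaves open whether the support is finite when $n\ge3$ and all singular values are distinct.

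\begin{thebibliography}{99}
\bibitem{Smith} J. G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inform. Control}, vol.~18, pp.~203--219, 1971.
\bibitem{DYPS} A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, pp.~2006--2022, 2020.
\bibitem{AM} M. C. Abbott and B. B. Machta, ``A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit,'' \emph{J. Stat. Phys.}, 2019, arXiv:1710.09351.
\bibitem{Li} L. Li, ``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235, 2026.
\bibitem{Fan} L. Fan, J. Zou, J. Gao, and J. Wang, ``Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel,'' arXiv:2612.08808, 2026.
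\bibitem{FBD} I M. T. H. Firdaus, L. Barletta, and A. Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.
\bibitem{Shamai} S. Shamai and I. Bar-David, ``The capacity of average and peak-power-limited quadrature Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, pp.~1060--1071, 1995.
\bibitem{RC1} B. Rassouli and B. Clerckx, ``On the capacity of vector Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~6884--6903, 2016.
\bibitem{Wyner} A. D. Wyner, ``Bounds on communication with polyphase coding,'' \emph{Bell Syst. Tech. J.}, vol.~45, 1966.
\bibitem{CHK} T. H. Chan, S. Hranilovic, and F. R. Kschischang, ``Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~2073--2088, 2005.
\bibitem{DGPS} A. Dytso, M. Goldenbaum, H. V. Poor, and S. Shamai, ``Amplitude constrained MIMO channels: Properties of optimal input distributions and bounds on the capacity,'' \emph{Entropy}, vol.~21, art.~200, 2019.
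\bibitem{EMM} J. Eisen, R. R. Mazumdar, and P. Mitran, ``Capacity-achieving input distributions of additive vector Gaussian noise channels: Even-moment constraints and unbounded or compact support,'' \emph{Entropy}, vol.~25, art.~1180, 2023.
\bibitem{RC2} B. Rassouli and B. Clerckx, ``Constant envelope signaling in MIMO channels,'' arXiv:1605.03779, 2016.
\bibitem{DBK} A. Dytso, L. Barletta, and G. Kramer, ``On $2\times2$ MIMO Gaussian channels with a small discrete-time peak-power constraint,'' arXiv:2401.17084, 2024.
\bibitem{Hayman} W. K. Hayman, ``The local growth of power series: A survey of the Wiman--Valiron method,'' \emph{Canad. Math. Bull.}, vol.~17, pp.~317--358, 1974.
\bibitem{Sj} J. Sj\"ostrand, ``Singularit\'es analytiques microlocales,'' \emph{Ast\'erisque}, vol.~95, 1982.
\bibitem{CB} B. S. Clarke and A. R. Barron, ``Jeffreys' prior is asymptotically least favorable under entropy risk,'' \emph{J. Statist. Plann. Inference}, vol.~41, pp.~37--60, 1994.
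\bibitem{Hor} L. H\"ormander, ``On the theory of general partial differential operators,'' \emph{Acta Math.}, vol.~94, pp.~161--248, 1955.
\bibitem{Zerner} M. Zerner, ``Domaines d'holomorphie des fonctions v\'erifiant une \'equation aux d\'eriv\'ees partielles,'' \emph{C. R. Acad. Sci. Paris}, vol.~272, pp.~1646--1648, 1971.
\bibitem{Gr} K. Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser, 2001.
\bibitem{DF} H. Donnelly and C. Fefferman, ``Nodal sets of eigenfunctions on Riemannian manifolds,'' \emph{Invent. Math.}, vol.~93, pp.~161--183, 1988.
\bibitem{Yudin} V. A. Yudin, ``Coverings of a sphere, and extremal properties of orthogonal polynomials,'' \emph{Discrete Math. Appl.}, vol.~5, 1995.
\end{thebibliography}
\end{document}
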